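# Mind the iterates: when safe rules slow down the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe rules remove variables that vanish at the Lasso optimum, and successive works have made their safe regions ever smaller. We ask whether such removals can harm the solver. For coordinate descent, the answer singles out the GAP SAFE sphere of Fercoq, Gramfort and Salmon. This sphere never changes an iterate. In contrast, every continuous safe rule that sharpens it from the same information, at the cold start or near the optimum, turns $O(\log 1/\epsilon)$ passes into $\Omega(1/\epsilon)$ passes on some problems. For the GAP SAFE dome, the Hölder dome and the RYU ball, six features suffice. With repeated columns, the slowdown also occurs with high probability under random ordering. For ISTA we give a new ball, whose radius is less than $0.74$ times the GAP SAFE radius, that never changes an iterate.

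## 1 Introduction

The Lasso (Tibshirani, 1996) is a standard estimator for sparse regression, and large instances are usually solved by coordinate descent (Friedman et al., 2007). Most of the work goes into variables that end up at zero. The *safe rules* of El Ghaoui et al. (2012) detect some of them from a region known to contain the dual solution. Fercoq et al. (2015) built two such regions from the duality gap, the GAP SAFE sphere and dome, which shrink to a point as the solver converges. Two later directions are relevant here.

- The first seeks smaller regions. Dynamic Sasvi (Yamada & Yamada, 2021), also obtained as the Hölder dome (Tran et al., 2022), lies in the GAP SAFE dome. The RYU ball (Tran et al., 2023) lies in the GAP SAFE sphere. These tests have about the same cost, so inclusion is taken as proof of superiority.
- The second studies the iterates. StingyCD (Johnson & Guestrin, 2017) skips updates certified to be null. Ndiaye et al. (2020) bound the time at which screening identifies the active set. Saoud (2026) combines the gap with Fejér monotonicity to control the future states of primal-dual dynamics.

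Fercoq et al. (2015, Remark 4) argue that screening preserves convergence, because it cannot move an iterate away from the solution. However, a variable that is zero at the end may be useful on the way. We therefore ask: *which safe rules are guaranteed not to slow down the solver?* We know of no earlier study of this question.

Our contributions are 1) a characterization of the GAP SAFE sphere as the sharpest such rule for coordinate descent, 2) an explicit problem on which the best known rules cause an unbounded slowdown, and 3) a smaller ball that is harmless for ISTA.

Section 2 sets up the framework, Section 3 gives the general results, and Section 4 gives the explicit problem. Longer proofs are in the Appendix.

### 1.1 Model and notation

Let $y\in\mathbb R^n$, and let $X=[x_1,\dots,x_p]$ have no zero column. Dividing $y$ by the tuning parameter, we take $\lambda=1$. The primal and dual objectives are
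$$P(\beta)=\tfrac12\|y-X\beta\|^2+\|\beta\|_1,\qquad D(\theta)=\tfrac12\|y\|^2-\tfrac12\|y-\theta\|^2 .$$
A point $\theta$ is *feasible* if $\|X^\top\theta\|_\infty\le1$. We write $\hat\beta,\hat\theta$ for solutions, $\rho=y-X\beta$ for the residual, and $\lambda_{\max}=\|X^\top y\|_\infty>1$. The *cold start* is $\beta=0$, $\theta=y/\lambda_{\max}$.

The *excess* is $\phi(\beta)=P(\beta)-P(\hat\beta)$, and accuracy $\epsilon$ means $\phi\le\epsilon$. We use the quadratic growth of the Lasso (Bolte et al., 2017): for a fixed problem and a fixed sublevel set, there is $K$ such that
$$\operatorname{dist}(\beta,\arg\min P)^2\le K\phi(\beta).\tag{1}$$

An *update* minimizes $P$ exactly in one coordinate $j$. It is characterized by
$$|x_j^\top\rho|\le1,\qquad x_j^\top\rho=\operatorname{sign}\beta_j\ \text{ if }\beta_j\ne0,\tag{2}$$
at the new point. A change $d$ in $\beta_j$ lowers $P$ by at least $\frac12\|x_j\|^2d^2$.

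### 1.2 A duality gap detour

For feasible $\theta$, let $r^2=2(P(\beta)-D(\theta))$. Expanding the squares gives the familiar identity
$$r^2=\|\rho-\theta\|^2+2H,\qquad H=\|\beta\|_1-\theta^\top X\beta\ge0 .\tag{3}$$

## 2 Safe rules and harmless rules

For a region $C$, let $\mu_C(x)=\sup_{z\in C}|x^\top z|$. A *safe test* takes a region containing $\hat\theta$ and discards the features with $\mu_C(x_j)<1$.

The regions mentioned above are computed from the **state** $s=(y,\rho,\|\beta\|_1,\theta)$ of a pair $(\beta,\theta)$ with $\theta$ feasible. A *safe rule* is a map $s\mapsto C(s)$ such that $\hat\theta\in C(s)$ in every problem where $s$ occurs. We call it *continuous* if $(s,x)\mapsto\mu_{C(s)}(x)$ is continuous. Upper semicontinuity would be enough below.

### 2.1 Sphere and dome tests

For $\omega\ge0$, consider the nested balls
$$B_\omega=\{z:\|z-\theta\|^2+\omega\|z-\rho\|^2\le r^2\}.$$
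Their center and squared radius are
$$\frac{\theta+\omega\rho}{1+\omega}\qquad\text{and}\qquad\frac{2H}{1+\omega}+\frac{\|\rho-\theta\|^2}{(1+\omega)^2}.\tag{4}$$
The GAP SAFE sphere is $B_0$, and the RYU ball is $B_1$.

The GAP SAFE dome and the Hölder dome cut the ball with diameter $[\theta,y]$ by a half-space. At the cold start both cuts are void, and both domes equal $B_1$.

### 2.2 Harmless rules

In screened coordinate descent, a discarded coordinate is set to zero at its next turn and ignored afterwards. Our lower bounds also hold if it is zeroed at once. In screened ISTA, it is ignored from the first time it is zero, and the step size is unchanged.

**Definition 1.** A safe rule is *harmless* for a solver if the screened and unscreened runs have the same iterates, for every problem, starting point, choice of dual points and schedule of tests.

**Definition 2.** A state is *regular* if $0<r\|\theta\|\le\theta^\top(y-\theta)$.

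The cold start is regular. In a given problem, so is every state with a small enough positive gap, since $\hat\theta^\top(y-\hat\theta)=\|\hat\beta\|_1>0$.

| Region | Coordinate descent | ISTA |
|---|---|---|
| GAP SAFE sphere $B_0$ | harmless | harmless |
| $B_{\sqrt3/2}$ (proposed) | unbounded slowdown | harmless |
| RYU ball, GAP SAFE dome, Hölder dome | unbounded slowdown | not settled here |

*Table 1: Worst-case effect of safe rules on the solver.*

## 3 New results on harmless rules

### 3.1 GAP SAFE spheres: harmless for free

**Theorem 1.** *The GAP SAFE sphere of $(\beta,\theta)$ contains the residual of every $\beta'$ with $P(\beta')\le P(\beta)$. It is harmless for coordinate descent, in any order of the coordinates.*

*Proof.* Applying (3) to $(\beta',\theta)$ gives $\|y-X\beta'-\theta\|^2\le2(P(\beta')-D(\theta))\le r^2$. So all later residuals of the unscreened run lie in $B_0$. If $\mu_{B_0}(x_j)<1$, then by (2) every later update of coordinate $j$ returns zero. Discarding $j$ thus changes nothing. ∎

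**Remark 1.** The sphere neither increases nor reduces the number of passes needed for a given accuracy. Its whole gain is that passes become cheaper.

### 3.2 No sharper rule is harmless

**Theorem 2.** *Let $n\ge7$, and let $C$ be a continuous safe rule. Suppose that*
$$\mu_{C(s)}(x)<\mu_{B_0(s)}(x)$$
*for one regular state $s$ and one vector $x$. Then there are a response, a starting pair, constants $c,K>0$ and a bounded family of designs $X_\epsilon$ of fixed size with the following property. For all small $\epsilon$, cyclic coordinate descent on $X_\epsilon$ reaches accuracy $\epsilon$*

1. *within $K\log(1/\epsilon)$ passes, without screening or with GAP SAFE spheres;*
2. *only after more than $c/\epsilon$ passes if $C$ is applied at the start, whichever safe tests are applied later.*

Thus, at regular states, a rule either discards only what the GAP SAFE sphere discards, or admits no finite bound on its slowdown.

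The proof has two ingredients. First, coordinate descent can be steered close to any boundary point of the sphere.

**Lemma 1.** *Let $s$ be regular and let $z^*$ lie on the boundary of $B_0$. Let $W$ be a subspace of dimension at least two containing $y,\rho,\theta,z^*$. For every neighborhood of $z^*$, there are a design with columns in $W$ and a starting pair with state $s$ such that the residual enters this neighborhood during the first pass.*

The proof is in Appendix A.1.

Second, we build a trap that a single feature can disarm. Take orthonormal vectors $e_1,e_2,e_3$, a scale $\eta>0$ and $\alpha,\delta\in(0,1]$. Set
$$v_1=\frac{e_1}\eta,\qquad v_2=\frac{e_2}\eta,\qquad w=\frac{v_1+v_2}2+\frac{\delta e_3}\eta,\qquad t=\eta(1+\alpha)(e_1+e_2).$$

**Lemma 2.** *Suppose that the design contains the consecutive columns $a,v_1,w,v_2$, all started at zero, with $a\perp e_2,e_3$. Suppose that $y-t$ and all other columns are orthogonal to $e_1,e_2,e_3$, and that only $w$ depends on $\delta$. Let $\epsilon=(\eta\alpha\delta)^2/6$.*

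1. *If $v_1^\top\rho\le1-\alpha$ just after the first update of $a$, the unscreened run reaches accuracy $\epsilon$ in $O(\log1/\epsilon)$ passes as $\delta\to0$.*
2. *If a safe test discards $a$ at the start, more than $(\eta\alpha)^2/(24\epsilon)$ passes are needed, whichever safe tests follow.*

*Proof.* (1) The first update of $v_1$ leaves $v_1^\top\rho\in[-1,1-\alpha]$, while $v_2^\top\rho=1+\alpha$. Hence $w^\top\rho\in[0,1]$, and $w$ stays at zero. The update of $v_2$ then gives $v_2^\top\rho=1$, which persists while $w$ is unused.

In later passes $w$ comes right after $v_1$, so $w^\top\rho=(v_1^\top\rho+1)/2\in[0,1]$. Thus $w$ is never used, and the run is that of the problem without $w$, which does not depend on $\delta$. The dual solution of that problem is orthogonal to $e_3$, hence feasible for $w$. The two optimal values therefore agree.

On a fixed problem, convergence is linear by the usual argument. A pass with displacement $d$ lowers $P$ by at least a constant times $\|d\|^2$. By (2), it ends at a point having a subgradient of norm $O(\|d\|)$. Convexity and (1) give $\phi_{k+1}=O(\|d\|^2)=O(\phi_k-\phi_{k+1})$.

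(2) Removing $a$ changes neither the optimal value nor $\hat\theta$. The problem then splits into the trap, with columns $v_1,w,v_2$ and response $t$, and an independent remainder. The dual solution of the trap is $\eta(e_1+e_2)$. All three columns have correlation one with it, so no safe test discards them.

For nonnegative coefficients $\eta^2(b_1,b,b_2)$, the excess of the trap is
$$\frac{\eta^2}2\Big[(\alpha-b_1-b/2)^2+(\alpha-b_2-b/2)^2+\delta^2b^2\Big].\tag{5}$$
The updates along the run are
$$b_i\leftarrow\alpha-\frac b2,\qquad b\leftarrow\frac{2\alpha-b_1-b_2}{1+2\delta^2}.\tag{6}$$
By induction, $b=\alpha(1+2\delta^2)^{-k}$ after $k\ge1$ passes. For $k\le1/(4\delta^2)$, the excess is at least $(\eta\alpha\delta)^2/(2e)>\epsilon$. ∎

*Proof of Theorem 2.* We first note that $\theta\in C(s)$. Indeed, appending the column $(y-\theta)/\theta^\top(y-\theta)$ with coefficient zero preserves the state and makes $\theta$ optimal.

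After rescaling $x$ and possibly changing its sign, we have
$$|x^\top\theta|\le\mu_{C(s)}(x)<1<x^\top z^*,\qquad z^*=\theta+rx/\|x\|.$$
Take a four-dimensional subspace $W$ containing $y,\rho,\theta,x$. Lemma 1 gives a design whose first few updates lead to a residual $z$ with $\gamma:=(x^\top z-1)/\|x\|^2>0$.

Choose $e_1,e_2,e_3\perp W$ and $\alpha=1$. At that position of the pass, insert the columns
$$a=x+\frac{3\eta}\gamma e_1,\quad v_1,\quad w,\quad v_2,$$
with zero coefficients. Replace $y$ by $y+t$ and $\theta$ by $\theta+t/2$.

The new state and $a$ do not depend on $\delta$, and they tend to $s$ and $x$ as $\eta\to0$. For small $\eta$, the new dual point is therefore feasible, and $C$ discards $a$ by continuity.

In the unscreened run, the first coefficient given to $a$ tends to $\gamma$. Just after this update, $v_1^\top\rho$ tends to $1+\alpha-3<1-\alpha$. Fix a small $\eta$, and apply Lemma 2 and Theorem 1. ∎

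**Remark 2.** The theorem also covers rules defined only for the rescaled residual. Suppose $\theta=\rho/M$ with $M=\|X^\top\rho\|_\infty>1$. Take $\alpha=\min(1,M-1)$ and the dual point $\theta+t/M$. This is again the rescaled residual, because the design of Lemma 1 has a column with correlation one at $\theta$.

### 3.3 ISTA: leveraging the decay of the steps

The RYU ball is safe because $P(\beta)-P(\hat\beta)\ge\frac12\|X(\beta-\hat\beta)\|^2$. By Lemma 1, the iterates of coordinate descent satisfy no such inequality with a universal positive constant. Those of ISTA do, and they lose little compared with the minimizer.

**Theorem 3.** *Let $\beta_k=\operatorname{prox}_{\tau\|\cdot\|_1}(\beta_{k-1}+\tau X^\top\rho_{k-1})$ with $0<\tau\le\|X\|^{-2}$. For all $k$,*
$$P(\beta_0)-P(\beta_k)\ge\frac{\sqrt3}4\,\|X(\beta_k-\beta_0)\|^2.\tag{7}$$
*Consequently $B_{\sqrt3/2}$ is harmless for ISTA.*

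*Proof.* Inequality (7) is proved in Appendix A.2. Take as $\beta_0$ the iterate at which the test is made. By (3) and (7),
$$\|\rho_k-\theta\|^2\le r^2-2\big(P(\beta_0)-P(\beta_k)\big)\le r^2-\tfrac{\sqrt3}2\|\rho_k-\rho_0\|^2 .$$
So all later residuals lie in $B_{\sqrt3/2}$, which is safe since it contains $B_1$. A discarded feature has $|x_j^\top\rho_k|<1$ for all $k$. Once its coefficient is zero, it stays zero. ∎

**Remark 3.** By (4), this test uses only $X^\top\rho$, $X^\top\theta$ and the column norms. Its radius is at most $(\sqrt3-1)r$, and at most $1.072$ times the RYU radius. No $\omega>1$ is safe, since $B_\omega$ then excludes $\theta$ at the cold start. The best $\omega$ for ISTA thus lies in $[\sqrt3/2,1]$. We have not determined it.

## 4 An explicit example

### 4.1 Cyclic order

Let $y=(110,\ 0,\ 10.04,\ 10.04,\ 0)$, and take the following columns in this order:
$$\begin{aligned}
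u_1&=\tfrac1{100}(1,-2,0,0,0), & u_2&=\tfrac1{100}(1,-\tfrac12,0,0,0), & a&=\tfrac1{136}(1,5,\tfrac12,0,0),\\
v_1&=\tfrac1{10}(0,0,1,0,0), & w&=\tfrac1{10}(0,0,\tfrac12,\tfrac12,\delta), & v_2&=\tfrac1{10}(0,0,0,1,0).
\end{aligned}$$
This is the setting of Lemma 2, with $\eta=10$, $\alpha=0.004$ and $\lambda_{\max}=1.1$.

At the cold start, $B_1$ has center $21y/22$ and radius $\|y\|/22$. Hence
$$136\,\mu_{B_1}(a)=\tfrac{21}{22}\cdot115.02+\tfrac1{22}\|y\|\sqrt{26.25}<135.7 .$$
So the GAP SAFE dome, the Hölder dome and the RYU ball all discard $a$. So does the ideal test with region $\{\hat\theta\}$.

Without screening, the first two coordinates of $\rho$ become $(108,4)$ and then $(103.2,6.4)$. At that point $136\,a^\top\rho=140.22$. The update of $a$ lowers the third coordinate by $4.22/52.5>0.08$, so $v_1^\top\rho<0.996=1-\alpha$.

By Lemma 2, Algorithm 1 of Fercoq et al. (2015) needs $\Omega(1/\epsilon)$ passes with the dome, whereas unscreened coordinate descent needs $O(\log1/\epsilon)$.

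**Remark 4.** Stopping on the duality gap changes neither order. The gap is at least $\phi$. With the rescaled residual it is $O(\sqrt\phi)$, since $\|\rho-\hat\theta\|^2\le2\phi$.

### 4.2 Random order

Drawing the coordinates at random does not remove the effect.

**Theorem 4.** *For every $\nu>0$, one can repeat the six columns above, a fixed number of times each, and find $c,K>0$ with the following property. Start from zero and draw each coordinate uniformly among those not discarded. For all small $\epsilon$, there is $\delta$ such that each statement below holds with probability at least $1-\nu$:*

1. *without screening, accuracy $\epsilon$ is reached within $K\log(1/\epsilon)$ updates;*
2. *if the first test uses a safe region contained in $B_1$, more than $c/\epsilon$ updates are needed, whichever safe tests follow.*

The proof is in Appendix A.3.

## 5 Conclusion

Inclusion of safe regions does not order the running times of screened solvers. The GAP SAFE sphere has been surpassed as an enclosure of the dual solution. At regular states, however, it is the smallest closed convex set that encloses all possible future residuals of coordinate descent. Sharper tests can cost an unbounded factor, while for ISTA most of the known reduction in radius is available without that risk.

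Our lower bounds are worst-case constructions with unnormalized columns, and they do not say how often slowdowns occur on real data.

## References

- Bolte, J., Nguyen, T. P., Peypouquet, J., and Suter, B. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.*, 2017.
- Daubechies, I., Defrise, M., and De Mol, C. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 2004.
- El Ghaoui, L., Viallon, V., and Rabbani, T. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 2012.
- Fercoq, O., Gramfort, A., and Salmon, J. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.
- Friedman, J., Hastie, T., Höfling, H., and Tibshirani, R. Pathwise coordinate optimization. *Ann. Appl. Stat.*, 2007.
- Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 1991.
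- Johnson, T. and Guestrin, C. StingyCD: safely avoiding wasteful updates in coordinate descent. *ICML*, 2017.
- Kopecká, E. and Müller, V. A product of three projections. *Studia Math.*, 2014.
- Ndiaye, E., Fercoq, O., and Salmon, J. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.
- Richtárik, P. and Takáč, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 2014.
- Saoud, H. Explicit criteria for finite-time identification in sparse primal–dual dynamics. arXiv:2610.24163, 2026.
- Tibshirani, R. Regression shrinkage and selection via the lasso. *JRSS B*, 1996.
- Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. arXiv:2203.00987, 2022.
- Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. One to beat them all: "RYU", a unifying framework for the construction of safe balls. arXiv:2312.00640, 2023.
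- Yamada, H. and Yamada, M. Dynamic Sasvi: strong safe screening for norm-regularized least squares. *NeurIPS*, 2021.

## A Supplementary materials

### A.1 Proof of Lemma 1

Consider a step $z\to z'$, with $d=z'-z$ and $m=d^\top z'$. Call it *admissible* if $m\neq0$ and $|d^\top\theta|\le|m|$.

To such a step we associate the column $u=d/m$, with initial coefficient $\max(m,0)$. Then $|u^\top\theta|\le1$, $z'=z+mu$ and $u^\top z'=1$. By (2), updating $u$ at residual $z$ gives the coefficient $\max(-m,0)$ and the residual $z'$. We construct an admissible path from $\rho$, and then complete the state.

**The path.** Describe a point $z$ by its radius $R=\|z-\theta\|$ and by the angle $\psi\in[0,\pi]$ between $z-\theta$ and $\theta$.

A *turn* stays in a half-plane bounded by $\mathbb R\theta$. It goes from $(R,\psi)$ to $(R\cos(\psi-\psi'),\psi')$, where $R>0$, $\psi'\in(0,\pi)$ and $0<|\psi-\psi'|<\pi/2$. Since $d\perp z'-\theta$,
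$$m=d^\top\theta=R\|\theta\|\sin\psi'\,\sin(\psi-\psi')\neq0 .$$
So turns are admissible and have $u^\top\theta=1$. As $\cos^N(\pi/N)\to1$, any change of angle can be made with an arbitrarily small loss of radius. This device is classical for products of projections (see Kopecká & Müller, 2014).

The path has four stages.

1. Unless $\rho=\theta$ or its angle is zero, use turns to decrease the angle to a small positive value. These steps have $m>0$. The resulting radius $R_0\le\|\rho-\theta\|$ is as close to $\|\rho-\theta\|$ as desired.
2. If $H>0$, choose $R_1$ slightly below $(R_0^2+2H)^{1/2}$. Move radially from $R_0$ to $R_1$ in small steps, in the direction of $\theta$ if $R_0=0$. These steps are admissible, since $m>d^\top\theta>0$. The sum $\Sigma$ of the terms $d^\top(z'-\theta)$ tends to $(R_1^2-R_0^2)/2$ as the steps shrink, so we can ensure $\Sigma\le H$. If $H=0$, set $\Sigma=0$.
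3. The current point $z^\circ$ has a small angle and a radius close to $r$, by (3). Step to a nearby point $c\theta$ with $c>1$ and $d^\top\theta<0$. This is admissible, with $m=c\,d^\top\theta<0$.
4. Use one or more turns of increasing angle to approach $z^*$. These steps have $m<0$.

**The state.** Only stages 1 and 2 carry initial coefficients. They contribute $z^\circ-\rho$ to $X\beta$, and $\theta^\top(z^\circ-\rho)+\Sigma$ to $\|\beta\|_1$. It remains to supply
$$f=y-z^\circ\quad\text{with }\ell_1\text{ mass}\quad \ell=\theta^\top f+H-\Sigma\ge\theta^\top f .$$
Regularity gives $\theta^\top f\ge\|\theta\|(r-\|z^\circ-\theta\|)\ge0$.

If $\theta^\top f>0$, append the column $f/\ell$ with coefficient $\ell$. The point $\theta$ remains feasible.

Otherwise $\|z^\circ-\theta\|=r$, so stages 1 and 2 were empty and $H=0$. Then the prescribed $\|\beta\|_1$ equals $\ell=0$. Hence $f=y-\rho=0$, and nothing is missing. ∎

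### A.2 Proof of inequality (7)

We view ISTA as a proximal point method (cf. Daubechies et al., 2004), and use the decay of its steps as in Güler (1991).

Let $Q=\tau^{-1}I-X^\top X\succeq0$, $\langle u,v\rangle=u^\top Qv$ and $h_i=\beta_i-\beta_{i-1}$. The optimality condition of step $i$ reads $-Qh_i\in\partial P(\beta_i)$. Since $P-\frac12\|X\cdot\|^2$ is convex, for all $\beta$,
$$P(\beta)-P(\beta_i)\ge\langle h_i,\beta_i-\beta\rangle+\tfrac12\|X(\beta_i-\beta)\|^2.\tag{8}$$

Put $d_i=\beta_i-\beta_0$, $q_i=Xd_i$, $E_i=\langle h_i,h_i\rangle$ and $\Delta_i=P(\beta_0)-P(\beta_i)$. Taking $\beta=\beta_0$ and $\beta=\beta_{i-1}$ in (8) gives
$$\Delta_i\ge\langle h_i,d_i\rangle+\tfrac12\|q_i\|^2,\qquad\Delta_i-\Delta_{i-1}\ge E_i.\tag{9}$$
For $i\ge2$, add (8) at index $i$ with $\beta=\beta_{i-1}$ to (8) at index $i-1$ with $\beta=\beta_i$. This gives $\langle h_{i-1},h_i\rangle\ge E_i+\|Xh_i\|^2$, and hence
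$$E_{i-1}-E_i\ge2\|q_i-q_{i-1}\|^2.\tag{10}$$

Now apply (9) to each term of
$$2k\Delta_k=k\Delta_k+\sum_{i=1}^k\Delta_i+\sum_{i=1}^k(i-1)(\Delta_i-\Delta_{i-1}).$$
We have
$$\sum_{i=1}^k\langle h_i,d_i\rangle=\tfrac12\langle d_k,d_k\rangle+\tfrac12\sum_{i=1}^kE_i,\qquad k\langle h_k,d_k\rangle+\tfrac12\langle d_k,d_k\rangle\ge-\tfrac{k^2}2E_k .$$
So the terms involving $Q$ add up to at least
$$\sum_{i=1}^k(i-\tfrac12)(E_i-E_k)=\tfrac12\sum_{i=2}^k(i-1)^2(E_{i-1}-E_i).$$
With (10), we obtain
$$4k\Delta_k\ge k\|q_k\|^2+A_k,\qquad A_k=\sum_{i=1}^k\Big(\|q_i\|^2+2(i-1)^2\|q_i-q_{i-1}\|^2\Big).$$

Let $g=\sqrt3-1$, so that $1-g^2/2=g$. We claim that $A_k\ge gk\|q_k\|^2$. This holds for $k=1$. If it holds for $k$, minimizing over $q_k$ gives
$$A_{k+1}\ge\Big(1+\frac{2gk^2}{g+2k}\Big)\|q_{k+1}\|^2\ge\Big(1+gk-\frac{g^2}2\Big)\|q_{k+1}\|^2=g(k+1)\|q_{k+1}\|^2 .$$
Therefore $4\Delta_k\ge(1+g)\|q_k\|^2$, which is (7). ∎

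### A.3 Proof of Theorem 4

Give each column an independent Poisson clock of rate one, and update it when its clock rings. This realizes uniform sampling among the surviving columns. Write $N(x)$ for the number of copies of $x$.

At the cold start, every column has $x^\top\theta>0.7$ and $r\|x\|<1.3$. By Theorem 1, $x^\top\rho>-1$ along any sequence of updates, so no coefficient becomes negative. The same holds for the trap on its own.

Let $\mathcal A$ be the event that:

- the first rings of the six groups come in the order $v_1,u_1,u_2,a,w,v_2$;
- in each of the first four groups, the first copy to ring does not ring again before the first ring of $v_2$.

Choose successively $1\ll N(v_2)\ll N(w)\ll N(a)\ll N(u_2)\ll N(u_1)$. Then $\Pr(\mathcal A)\ge1-\nu/4$ for all large enough $N(v_1)$, which we fix below.

**The unscreened run.** Consider the *reference run*, which ignores the rings of $w$. It does not depend on $\delta$, and its problem has the same optimal value. The true run agrees with it as long as $w^\top\rho\le1$ at each ring of $w$.

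We first bound its rate by the standard argument (Richtárik & Takáč, 2014). Let $d=\hat\beta-\beta$, where $\hat\beta$ is the nearest solution without $w$, and let $\mathbf e_j$ be the $j$th coordinate vector. All columns have norm at most one, so convexity gives, for $\sigma\in[0,1]$,
$$\sum_j\big(P(\beta+\sigma d_j\mathbf e_j)-P(\beta)\big)\le-\sigma\phi+\tfrac12\sigma^2\|d\|^2.\tag{11}$$
Exact updates do at least as well. Since $\|d\|\le\|d\|_1\le2P(0)=\|y\|^2$, the choice $\sigma=\phi/\|y\|^4$ bounds the drift of $\phi$ by $-\phi^2/(2\|y\|^4)$. Hence $\mathbb E\phi\le2\|y\|^4/T$ at time $T$, for all multiplicities.

Once $\sqrt{2\phi}\,\|a\|<1-|a^\top\hat\theta|$, Theorem 1 with $\theta=\hat\theta$ shows that every update of a copy of $a$ returns zero. So there is a time $T$, independent of $N(v_1)$, after which these coefficients no longer change, with probability at least $1-\nu/4$.

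We now compare the two runs on $\mathcal A$. Before the first ring of $a$, the only nonzero updates are the first ones of $v_1$, $u_1$ and $u_2$, because their other copies have correlation at most one. They give
$$\rho=(103.2,\ 6.4,\ 10,\ 10.04,\ 0).$$
The first update of $a$ lowers the third coordinate to $9.92$. Until $v_2$ rings, the first copies of $a$ and $v_1$ keep their coefficients, and all others are nonnegative. During this period, $w^\top\rho\le(9.92+10.04)/20<1$.

Afterwards $v_2^\top\rho=1$, so $w^\top\rho>1$ requires $v_1^\top\rho>1$. Every update of a copy of $v_1$ leaves $v_1^\top\rho\le1$, and the only other updates that change this correlation are those of $a$. The runs can thus separate only if a nonzero update of $a$ is followed by a ring of $w$ before any ring of $v_1$.

The expected number of such rings of $a$ before time $T$ is at most $TN(a)N(w)/N(v_1)$. Fix $N(v_1)$ so that this is at most $\nu/4$. The runs then agree forever with probability at least $1-3\nu/4$.

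The multiplicities are now fixed. By (1) and (11), the expected excess of the reference run decays geometrically in the number of draws. Markov's inequality proves the first statement.

**The screened run.** All copies of $a$ are discarded. As in Lemma 2, the trap evolves on its own and none of its columns is ever discarded.

Let $\eta^2(b_1,b,b_2)$ be the total coefficients of its three groups. An update sets the total of a group to the larger of the value in (6) and the sum over its other copies. On $\mathcal A$, the column $w$ rings before $v_2$. From that ring on, induction gives, for every $\delta\in[0,1]$,
$$b_1\le\alpha,\qquad b_2<\alpha,\qquad 0<b\le2\alpha .$$

Almost surely, there is later a period in which every copy of $v_1$ and $v_2$ rings and no copy of $w$ does. At the end of the first such period, $b_1=b_2=\alpha-b/2$. Let $b_*$ be the value of $b$ then. For fixed clocks, $b_*$ is a positive continuous function of $\delta\in[0,1]$. So there is $c_0>0$ such that, with probability at least $1-\nu$, the event $\mathcal A$ holds and $b_*\ge c_0$ for all $\delta$.

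By (5), the excess of the trap at that time is $\frac12\eta^2\delta^2b_*^2$. Each later update that changes $b$ by $\xi$ lowers it by at least $\frac14\eta^2\xi^2$. Hence $\sum\xi^2\le2\delta^2b_*^2$. By Cauchy–Schwarz, $b\ge b_*/2$ during the next $\lfloor1/(8\delta^2)\rfloor$ updates.

The excess of the trap is nonincreasing, so it is at least $(\eta\delta c_0)^2/8$ from the start until the end of these updates. Choosing $\delta$ so that $\epsilon=(\eta\delta c_0)^2/9$ proves the second statement. ∎
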